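# Emulating Link-Level Benchmarking in Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best path in a quantum network can be learned by benchmarking single links, which needs advanced switches, or whole paths, which does not. These two kinds of feedback have been studied with separate algorithms. We ask how many benchmarks the advanced switches can save. In every undirected network with two end nodes, we construct link parameters that reproduce the fidelity of every simple path and are each a fixed function of at most 32 path fidelities. Consequently, any link-level algorithm can be run unchanged on path-level feedback. It sees an instance with the same path fidelities as the true one, and its number of benchmarks grows by an absolute constant times the ratio of the noise variances. We also prove that every link that additive network tomography can identify from simple paths, under any placement of monitors, is identified by at most four paths. The number four is optimal.

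## I. Introduction

A quantum network carries quantum states between end nodes over noisy links joined by switches. Paths differ in fidelity, and fidelities are learned by network benchmarking [2], which consumes quantum resources.

Wang et al. [1] formulate the search for the best path as an online learning problem with two kinds of hardware. Advanced switches let the learner benchmark any link. Basic switches allow only end-to-end benchmarks. They give one algorithm for each case, BeQuP-Link and BeQuP-Path, and compare the two upper bounds. This leaves open a question about the hardware itself: *can any link-level algorithm, on any topology, use far fewer benchmarks than path-level feedback requires?*

There are reasons to expect so. Two end nodes generally cannot identify all links [3]. A link that can be identified might also depend on a long chain of linear equations that amplifies noise.

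We show that neither obstacle costs more than a constant factor. Link-level feedback does reveal how the path fidelities are divided among the links, which paths leave undetermined. Apart from this, a link benchmark can be replaced by a bounded number of path benchmarks of comparable noise.

Our contributions are the following.

- We give a polynomial-time algorithm, LinkForm, that expresses an equivalent parameter for every link through at most 32 simple paths (Theorem 2). Four paths suffice for every identifiable link (Theorem 3).
- We give a reduction, LinkEmu, that turns any link-level algorithm into a path-level one (Theorem 4). A variant reproduces the exact law of individual measurement outcomes (Theorem 5).
- We show that the secret key objective of [1] cannot in general be learned from path-level feedback (Section VI).
- We show that the resource overhead of LinkEmu is optimal up to a constant. The reconstruction does not extend to restricted path sets or to multi-link segments (Section VII).

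## II. Background

### A. Network Benchmarking

A *shot* with bounce number $m$ sends a state back and forth $m$ times through a channel, with random Clifford gates at both ends. It returns a bit of mean $\alpha p^{2m}$. Here $p$ is the depolarizing parameter of the channel, its fidelity is $(1+p)/2$, and $\alpha$ accounts for preparation and measurement errors [1], [2]. A *benchmark* estimates $p$ from a fixed number of shots, with bounce numbers in a fixed finite set $\mathcal M$.

### B. Network Decomposition

A *network* is an undirected multigraph with terminals $s\ne t$ in which every link lies on a simple $s$–$t$ path. Other links are irrelevant and can be deleted. We use the decomposition into triconnected components [6], which is computable in polynomial time, in the following form.

A network $H$ with at least two links arises from a *frame* $F$ by replacing each edge $g$ with a smaller network $H_g$. The frame has one of three types:

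- *Series:* $F$ is a path of two edges.
- *Parallel:* $F$ consists of at least two $s$–$t$ edges, and no $H_g$ has a parallel frame.
- *Rigid:* $st$ is not an edge of $F$, and $F+st$ is simple and 3-connected.

The simple $s$–$t$ paths of $H$ are those of $F$, with each edge $g$ replaced by a simple path between the terminals of $H_g$.

## III. Model

### A. Network Model Parameters

Let $G$ be a network with $L$ links. Let $\mathcal K$ be the set of all its simple $s$–$t$ paths, and $L_{\max}$ their maximum length. Link $\ell$ has an unknown depolarizing parameter $p_\ell$ and *weight* $\theta_\ell=-\log p_\ell$.

We identify links and paths with their incidence vectors in $\mathbb R^L$. As in [1], depolarizing parameters multiply along a path, so $p(P)=e^{-\langle P,\theta\rangle}$. The best path has the least weight and is assumed to be unique.

An instance $\theta$ is *physical* if all its weights are positive. We assume a known $\gamma\in(0,1]$ with $\theta_\ell\ge\gamma$ for all $\ell$. This corresponds to the bound $p_{\max}<1$ discussed in [1].

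### B. Equivalent Instances and Formulas

Two instances are *equivalent*, written $\theta\sim\theta'$, if every path in $\mathcal K$ has the same weight in both. They then have the same best path, and the same link gaps and path gaps in the sense of [1]. A link is *identifiable* if it lies in the linear span of $\mathcal K$.

A *formula of size $n$* for $y\in\mathbb R^L$ is an identity
$$2y=\sum_{i=1}^n\varepsilon_iP_i,\qquad \varepsilon_i\in\{-1,1\},\quad P_i\in\mathcal K .$$
Paths may repeat. The formula is *balanced* if $\sum_i\varepsilon_i=0$. Formulas in a frame are defined in the same way.

### C. Link-level and Path-level Benchmarking

Benchmarking link $\ell$ costs one resource unit and returns $\theta_\ell$ plus centered sub-Gaussian noise with variance proxy $\sigma^2$. Benchmarking path $P$ costs $|P|$ units and returns $\langle P,\theta\rangle$ plus centered sub-Gaussian noise with variance proxy $\kappa\sigma^2$. Benchmarks are independent, and $\sigma$ and $\kappa\ge1$ are known.

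The ratio $\kappa$ can be large if some paths have very low fidelity. Theorem 5 replaces this noise model by the shots of Section II-A.

## IV. A Link Reconstruction Algorithm

We seek vectors $z_\ell$ that have short formulas and satisfy
$$\sum_{\ell\in P}z_\ell=P\qquad\text{for all }P\in\mathcal K. \tag{1}$$
If $Z$ is the matrix with rows $z_\ell$, then (1) says that $Z\theta\sim\theta$ for every $\theta$.

### A. Algorithm Design

In a directed acyclic network, the usual reweighting by vertex potentials solves the problem. Fix an $s$–$v$ path $S_v$ and a $v$–$t$ path $T_v$ for each vertex $v$. For $\ell=(u,v)$, take $z_\ell=(S_u+\ell+T_v)-(S_v+T_v)$, omitting the second term if $v=t$. This fails for undirected networks, because a potential difference changes sign when a link is reversed and a weight does not.

*1) Rigid frames.* Write $\partial X$ for the set of edges leaving a vertex set $X$. The *tight cuts* of a rigid frame are $\partial\{s\}$, $\partial\{t\}$, and all two-edge sets $\partial X$ with $s\in X$ and $t\notin X$.

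**Lemma 1.** *The tight cuts of a rigid frame are pairwise disjoint, and every simple $s$–$t$ path meets each of them exactly once. The following can be found in polynomial time:*

*(a) a balanced formula of size 4 for each edge that lies in no tight cut;*

*(b) a balanced formula of size 4 for $e-e'$, whenever $e\neq e'$ lie in the same tight cut;*

*(c) a simple $s$–$t$ path $A$, and a balanced formula of size at most 16 for each subpath of $A$ strictly between two consecutive edges that lie in tight cuts.*

Number the tight cuts $D_0,\dots,D_h$ in the order in which $A$ meets them. Let $a_i$ be the edge of $A$ in $D_i$, and let $A_i$ be the subpath between $a_{i-1}$ and $a_i$. These subpaths can be arbitrarily long, so (c) does not follow by summing (a).

*2) LinkForm algorithm.* Give each network $H$ in the decomposition a *reference path* $\rho_H$, from the bottom up. A single link is its own reference path. Otherwise, let $\phi$ be the linear map sending each frame edge $g$ to $\rho_{H_g}$, and set $\rho_H=\phi(A)$. Here $A$ comes from Lemma 1 if the frame is rigid, and is any $s$–$t$ path of the frame otherwise.

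Algorithm 1 passes a vector $\omega$, stored as a formula in $G$, down the decomposition. Each level may add terms. Series and rigid frames also divide the terms among at least two cuts, which keeps the size bounded at every depth.

> **Algorithm 1: LinkForm$(H,\omega)$.** The first call is LinkForm$(G,\rho_G)$.
>
> 1. If $H$ is a single link $\ell$, set $z_\ell=\omega$ and return.
> 2. If the frame is series, divide the terms of $\omega$ evenly between its two edges to obtain the vectors $\omega_g$.
> 3. If it is parallel, set $\omega_g=\omega+\phi(g-A)$.
> 4. If it is rigid, divide the terms of $\omega-\sum_{i=1}^h\phi(A_i)$ evenly into vectors $\omega^0,\dots,\omega^h$. Set $\omega_g=\omega^i+\phi(g-a_i)$ for $g\in D_i$, and $\omega_g=\phi(g)$ for all other $g$.
> 5. Call LinkForm$(H_g,\omega_g)$ for every frame edge $g$.

### B. Formula Size Analysis

All proofs are in the Appendix.

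**Theorem 2 (Reconstruction of all links).** *For every network, Algorithm 1 runs in polynomial time and returns vectors $z_\ell$ that satisfy (1) and have formulas of size at most 32.*

**Theorem 3 (Four paths suffice).** *Every identifiable link has a formula of size at most 4. The same holds in any undirected graph when $\mathcal K$ is replaced by the set of all simple paths between distinct members of a given set of monitors.*

For example, a balanced formula of size 4 reads $p_\ell^2=p(P_1)p(P_2)/\big(p(P_3)p(P_4)\big)$.

## V. A Path-Level Algorithm

### A. Algorithm Design

Let $2z_\ell=\sum_i\varepsilon_iP_i$ be the formula from Theorem 2. The subroutine Sample$(\ell)$ benchmarks each $P_i$ a total of $8\lceil\kappa\rceil$ times. It returns $\frac12\sum_i\varepsilon_i\bar Y_i$, where $\bar Y_i$ is the average for term $i$.

The vector $Z\theta$ may have negative entries. A link-level algorithm may rely on positive weights, for instance to run Dijkstra's algorithm. Algorithm 2 therefore first moves to an equivalent physical instance.

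> **Algorithm 2: LinkEmu$(\mathcal A,\delta)$**, for a link-level algorithm $\mathcal A$.
>
> 1. Compute $Z$ by Algorithm 1.
> 2. For each $\ell$, let $\hat\theta_\ell$ be the average of $N_0=\lceil18\sigma^2\gamma^{-2}\log(2L/\delta)\rceil$ calls to Sample$(\ell)$.
> 3. By linear programming, find $c$ with $Zc=0$ and $\hat\theta_\ell+c_\ell\ge2\gamma/3$ for all $\ell$. Abort if there is none.
> 4. Run $\mathcal A$, answering each request for a link $\ell$ with Sample$(\ell)+c_\ell$. Return its output.

### B. Quantum Resource Complexity Analysis

**Theorem 4 (Resource complexity of LinkEmu).** *Suppose that, for every physical instance $\theta$ and all noise laws allowed in Section III-C, $\mathcal A$ returns the best path within $N(\theta)$ link benchmarks with probability at least $1-\delta$. Put*
$$\bar N(\theta)=\sup\{N(\theta'):\theta'\sim\theta,\ \theta'\text{ physical}\}.$$
*Then, with probability at least $1-2\delta$, Algorithm 2 returns the best path within*
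$$256\lceil\kappa\rceil\big(\bar N(\theta)+LN_0\big)$$
*path benchmarks. Its resource cost is at most $L_{\max}$ times this number.*

The term $LN_0$ does not depend on the gaps. If $\mathcal A$ is valid for all real weights, one can take $c=0$ and skip Steps 2 and 3. The bound is then $256\lceil\kappa\rceil N(Z\theta)$.

Any bound $N$ that depends only on the topology and the path weights has $\bar N=N$. This includes bounds in terms of link gaps [1], [10] and the nearly instance-optimal bounds of [11]. The proof also applies to any other task defined by path fidelities, such as ranking paths, testing a threshold, or finding a good path within a fixed budget. Polynomial running time is preserved.

The next result needs no assumption on the bias or the tails of logarithmic estimates. Like the path-level analysis in [1], it assumes that path parameters are bounded away from zero.

**Theorem 5 (Exact emulation of shots).** *Suppose that $\alpha\ge\alpha_0$ and $p(P)\ge p_0$ for all $P\in\mathcal K$, with known $\alpha_0,p_0>0$. Fix $\alpha'\in(0,1)$. After $O(L\gamma^{-2}\log(2L/\delta))$ path shots, the following holds with probability at least $1-\delta$ for some physical $\theta'\sim\theta$.*

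*For any requested link $\ell$ and $m\in\mathcal M$, an independent bit of mean exactly $\alpha'e^{-2m\theta'_\ell}$ can be generated from $O(1)$ path shots in expectation, using bounce numbers 1 and 2. The constants depend only on $\alpha_0,p_0,\alpha'$ and $\mathcal M$.*

Hence BeQuP-Link, with its benchmarking subroutine, can be run on basic switches and behaves exactly as it would on $\theta'$ with advanced ones. The constants in Theorem 5 are far too large for practical use.

## VI. Learning Best Path for QKD

Section V covers any key rate that is a function of the path fidelity. The secret key objective of [1] instead maximizes $\prod_{\ell\in P}(2p_\ell+1)/3$. This quantity is not preserved by equivalence.

Take a direct link with parameter $0.808$, in parallel with a two-link path whose parameters are either $(0.9,0.9)$ or $(0.99,9/11)$. Both products are $0.81$, so the two instances give identical path-level feedback. The objective equals $0.872$ on the direct link. On the other path it equals $0.8711\ldots$ in the first instance and $0.8729\ldots$ in the second. Thus no path-level algorithm is correct on both with probability above $1/2$.

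The full-rank assumption in [1] excludes this example, but for this objective the assumption does lose generality. Full rank fails whenever some path has at least two links, since the nonzero vector $\partial\{s\}-\partial\{t\}$ is then orthogonal to every path.

## VII. Tightness Examples

**Four paths are necessary.** The bridge network has links $sa,sb,ab,at,bt$. Its four paths are linearly independent, and
$$2\,ab=sabt+sbat-sat-sbt.$$
So no three paths determine $ab$.

**The resource factor $\kappa L_{\max}$ is necessary.** Take two parallel links whose weights differ by $\Delta$, followed by a chain of $L_{\max}-1$ links, with Gaussian noise. Both kinds of feedback give a two-armed bandit. As $\delta\to0$, link-level learning costs $O(\sigma^2\Delta^{-2}\log(1/\delta))$ on every equivalent instance. Path-level learning needs $\Omega(\kappa\sigma^2\Delta^{-2}\log(1/\delta))$ benchmarks [14], each of cost $L_{\max}$.

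**Restricted path sets can need exponential size.** Take a chain of $n$ pairs of parallel links. Allow only the path using all lower links and, for each $j$, the path using upper links exactly in those pairs $j,j-1,j-3$ that exist. These paths determine the weight difference $v_j$ within each pair.

Give the lower links weight 0. Put $v_1=1$ and $v_j=-v_{j-1}-v_{j-3}$ for $j\ge2$, with $v_j=0$ for $j\le0$. Every allowed path has weight 0 or 1, but $|v_n|=\Omega(1.46^n)$. In any solution of (1), one link of the last pair therefore needs a formula of size at least $|v_n|$.

**Multi-link segments can need linear size.** Take a ladder with $s$ and $t$ at the same end, and double each of its $n$ cross links. Give one copy of each weight 1, and give all other links weight 0. Every path in $\mathcal K$ has weight 0 or 1.

A zigzag segment uses all $n$ cross links. Its versions through the heavy and the light copies differ by $n$ in every equivalent instance. So Theorem 2 has no analogue for benchmarks between arbitrary pairs of switches.

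## VIII. Related Works

The closest work is the tomography of Ma et al. They characterize when all links, or all interior links, are identifiable from simple paths [3]. They also determine the links identifiable by two monitors, using triconnected components and two-edge cuts [4]. Their *cross-link* identity uses four paths and appears below as Lemma 6. Their *shortcut* links are computed from previously identified links. When the monitors identify the whole network, their independent spanning trees recover each link from a bounded number of paths [5].

Theorem 3 gives the optimal number for every identifiable link and every placement. To our knowledge, no counterpart of Theorem 2, which includes the unidentifiable links, was known.

Link-level learning is a case of combinatorial pure exploration [10], [11], and path-level learning is a case of linear best arm identification [13]. Du, Kuroki and Chen [12] reduce full-bandit feedback to single-arm feedback for top-$k$ selection. Their polynomial-time algorithm for general families uses a full-rank set of actions, and its bound depends on the smallest eigenvalue of the design. Theorem 4 gives a reduction for paths in all undirected networks, with no rank or conditioning assumption.

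Shen and Zhong [15] show that link probes estimate a given path with less variance per entangled pair than end-to-end probes do. Our results bound the advantage of link probes from above. Zheng et al. [16] use loop-back probes, which are not available in our model.

Our proofs use Tutte's peripheral cycles and his rerouting argument [7]. The chain of rungs in Appendix A is in the spirit of the vines of Bondy and Locke [17]. Averkov et al. [18] study integer combinations of all cycles of a graph, without requiring them to pass through a fixed edge.

## IX. Conclusion

Up to equivalence of instances, a link benchmark is worth $O(\kappa)$ end-to-end benchmarks in every undirected network. Advanced switches make benchmarks cheaper and less noisy, and they distinguish equivalent instances. The topology gives them no further advantage beyond a constant factor. We do not know the best constant in Theorem 2, which lies between 4 and 32.

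## Appendix

### A. Proof of Lemma 1

Let $F$ be a rigid frame and $F'=F+st$. All paths are simple. For a path $Q$, write $Q^\circ$ for its set of inner vertices and $Q[u,v]$ for a subpath. A round bracket omits that end. An edge is *inner* if it meets neither $s$ nor $t$.

We proceed in four steps: (1) basic tools, (2) parts (a) and (b), (3) a formula of size 8 for certain long subpaths, and (4) part (c). Every construction uses polynomially many graph searches and flow computations.

#### 1) Basic Tools

Suppose that $\partial X$ is a two-edge tight cut with $s\in X\ne\{s\}$ and $t\notin X$, and that it contains an edge at $s$. The three edges of $F'$ leaving $X$ then start at $s$ and at most one other vertex $v$. By 3-connectivity, $X=\{s,v\}$. So $v$ has degree at most two, a contradiction. By symmetry, all tight cuts other than $\partial\{s\}$ and $\partial\{t\}$ consist of inner edges.

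If two such cuts shared exactly one edge, their symmetric difference would be a two-edge cut of $F'$. So the tight cuts are disjoint. An $s$–$t$ path uses one edge at each terminal, and it crosses a two-edge cut an odd number of times. Hence it meets every tight cut once.

**Lemma 6 (Cross-link identity [3]).** *Let $Q$ be a path in $F$ with ends $a\neq b$. Let $X\ni s$ and $Y\ni t$ be disjoint connected vertex sets that avoid $Q$ and are each adjacent to both $a$ and $b$. Then $Q$ has a balanced formula of size 4.*

*Proof.* Take paths $S_a,S_b$ from $s$ to $a,b$ through $X$, and paths $T_a,T_b$ from $a,b$ to $t$ through $Y$. Then
$$2Q=(S_a+Q+T_b)+(S_b+Q+T_a)-(S_a+T_a)-(S_b+T_b).\qquad\square$$

*Rerouting.* In a given graph, let $Q$ be a path that avoids a nonempty connected set $U_0$. Let $U$ be the component containing $U_0$ after $V(Q)$ is deleted. A vertex of $Q$ is *attached* if it has a neighbor in $U$.

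A *jump* is a path with both ends on $Q$ and no other vertex in $V(Q)\cup U$, such that an attached vertex lies strictly between its ends on $Q$. Rerouting $Q$ along a jump enlarges $U$. We can therefore make $Q$ jump-free while keeping its ends and avoiding $U_0$.

For an edge $xy$ of $F'$, an $x$–$y$ path $Q$ is *peripheral* if $Q+xy$ is an induced cycle and $F'-V(Q)$ is connected. Every vertex of such a path has a neighbor off it, because $F'$ has minimum degree at least three.

**Lemma 7 (Tutte [7]).** *Let $xy$ be an edge of $F'$. If some $x$–$y$ path other than $xy$ avoids a nonempty connected set $U_0$, then some peripheral $x$–$y$ path does.*

*Proof.* Make the path $Q$ jump-free in $F'-xy$. Mark $x$, $y$ and the attached vertices. Each component of $F'-V(Q)$ other than $U$ has all its neighbors on one segment $Q[u,u']$ between consecutive marked vertices.

The inner vertices of such a segment, together with the components of this kind, are separated from $U$ by $\{u,u'\}$. So there are none. Thus $U$ is the only component, and every inner vertex of $Q$ is attached. Any chord of $Q+xy$ would now be a jump. $\square$

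#### 2) Parts (a) and (b)

*Edges at a terminal.* Let $e=sa$ and $e'=sa'$ be distinct. Since $F-\{s,t\}$ is connected, it contains an $a$–$a'$ path $Q$. Make $Q$ jump-free in the 2-connected graph $F-s$, with $U_0=\{t\}$.

Suppose that the first attached vertex $u$ is not $a$. Take a shortest path in $F-\{s,u\}$ from $Q[a,u)$ to $Q(u,a']\cup U$. It cannot end in $U$, since no vertex before $u$ is attached. So it is a jump, a contradiction. Hence $a$ is attached, and likewise $a'$.

Let $T,T'$ be paths from $a,a'$ to $t$ through $U$. Then
$$2(e-e')=(e+Q+T')+(e+T)-(e'+Q+T)-(e'+T').$$
This proves (b) for $\partial\{s\}$, and by symmetry for $\partial\{t\}$.

*Inner edges.* We prove the following claim for each inner edge $e=ab$.

> Either $e$ has a balanced formula of size 4, or $e-f$ has one for some tight cut $\{e,f\}$.

A vector with a balanced formula sums to zero over each tight cut. So the first case is impossible when $e$ lies in a tight cut, and the claim completes (a) and (b).

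**Reduction to a common peripheral cycle.** Let $J=F'-\{a,b\}$, which is connected. Since $F'-s$ has a cycle through $e$, Lemma 7 gives a peripheral $a$–$b$ path $Q_1$. Define a vertex set $K$ as follows.

- If some vertex meets every path in $J$ from $\{s,t\}$ to $Q_1^\circ$, fix one such path and let $x$ be the first such vertex on it. Let $K$ be the component of $J-x$ that meets $\{s,t\}$.
- Otherwise, let $K=V(J)\setminus Q_1^\circ$.

In both cases $K$ is connected, and $J-K$ is connected and contains $Q_1^\circ$. Also $K$ is adjacent to $a$ and $b$. In the first case this follows from 3-connectivity, since the neighbors of $K$ lie in $\{a,b,x\}$. By Lemma 7, there is a peripheral $a$–$b$ path $Q_2$ with $Q_2^\circ\subseteq K$.

Put $W=Q_1^\circ\cup Q_2^\circ$, and suppose that a vertex $x'$ meets every path in $J$ from $\{s,t\}$ to $W$. Then we are in the first case, and $x'$ lies on the fixed path at or after $x$. Since $K$ contains a path from $\{s,t\}$ to $Q_2^\circ$, we have $x'\in K$. Going to $x'$ inside $K$ and then following the fixed path reaches $Q_1^\circ$ without meeting $x$. This is a contradiction.

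By Menger's theorem, there are disjoint paths in $J$ from $s$ and $t$ to $W$. Together with $st$, they form a path $R$ whose ends lie in $W$ and whose inner vertices do not.

If $R$ joins $Q_1^\circ$ to $Q_2^\circ$, delete $st$ from $R$ and add each part to the set $Q_i^\circ$ that it meets. This gives the sets $X,Y$ of Lemma 6 for $e$, and the claim holds.

Suppose instead that both ends lie in $Q_i^\circ$ and that $R^\circ\neq\emptyset$. Take a shortest path from $R^\circ$ to $Q_{3-i}^\circ$ in the connected graph $F'-V(Q_i)$. Its first vertex divides $R$ in two. Joining it to the part that contains $st$ returns us to the previous case.

The only remaining case is $R=st$ with both ends on $Q_i$. Since $Q_i+e$ is induced, $st$ is then an edge of $Q_i$.

**The common peripheral cycle.** Deleting $st$ from $Q_i+e$ leaves an $s$–$t$ path $P$. Name the ends of $e$ so that $a$ precedes $b$. The set $U=V(F)\setminus V(P)$ is connected.

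Form a graph $H$ from $F$ by contracting $P[s,a)$ to $s$, contracting $P(b,t]$ to $t$, and deleting the remaining edges of $P$. In $H$, the vertices $s,a,b,t$ are pairwise nonadjacent, and each has a neighbor in $U$.

We will find $w_1,w_2\in U$ and paths through $U$, namely $T_s,T_a$ from $w_1$ to $s,a$ and $T_b,T_t$ from $w_2$ to $b,t$. Either $w_1=w_2$ and we put $f=0$, or $f=w_1w_2$ is an edge. Extend $T_s$ and $T_t$ along the contracted parts of $P$. Then
$$
\begin{aligned}
2(e-f)={}&(P[s,b]+T_b+T_t)+(T_s+T_a+P[a,t])\\
&-(P[s,a]+T_a+f+T_t)-(T_s+f+T_b+P[b,t]).
\end{aligned}\tag{2}
$$
It remains to make the four terms simple paths.

First suppose that $H$ has two disjoint paths from $\{s,a\}$ to $\{b,t\}$. If they join $s$ to $b$ and $a$ to $t$, add their interiors to $P[s,a)$ and $P(b,t]$ respectively, and apply Lemma 6.

If they join $s$ to $t$ and $a$ to $b$, connect their interiors by a shortest path in $U$. Let $w_1=w_2$ be its end on the $s$–$t$ path, and take $T_s,T_a,T_b,T_t$ in the resulting tree. Each of $T_s,T_t$ meets each of $T_a,T_b$ only at $w_1$. So (2) is a formula for $e$.

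Now suppose that no such pair of paths exists. Then some vertex meets all paths in $H$ from $\{s,a\}$ to $\{b,t\}$, and every such vertex lies in $U$. Let $w_1$ and $w_2$ be the first and last of them along one of these paths.

By Menger's theorem there are paths $T_s,T_a$ that meet only at $w_1$, since otherwise there would be an earlier separating vertex. Likewise there are $T_b,T_t$ that meet only at $w_2$.

Let $X$ be the set reachable from $\{s,a\}$ in $H-w_1$, and $Y$ the set reachable from $\{b,t\}$ in $H-w_2$. The sets $X$, $Y$ and $\{w_1,w_2\}$ are disjoint, since otherwise some path would bypass $w_1$ or $w_2$. Apart from $w_1,w_2$, the paths $T_s,T_a$ lie in $X$ and $T_b,T_t$ lie in $Y$. If $w_1=w_2$, then (2) is a formula for $e$.

If $w_1\ne w_2$, any vertex outside these three sets would be separated from $s$ in $F'$ by $\{w_1,w_2\}$. So there is none. Hence $f=w_1w_2$ is the only edge of $H$ leaving $X\cup\{w_1\}$. Then $\{e,f\}$ is a tight cut, and (2) is a formula for $e-f$. This proves the claim.

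#### 3) Blocks

Apply Lemma 7 to the edge $st$ to obtain a peripheral $s$–$t$ path $A$. Apply it again with $U_0=A^\circ$ to obtain a peripheral $s$–$t$ path $B$ that is internally disjoint from $A$. Call $A$ and $B$ the *rails*, and order them from $s$ to $t$.

A *rung* is a path from $A^\circ$ to $B^\circ$ with no inner vertex on a rail. A *piece* is a component of $F-V(A\cup B)$. Since both rails are peripheral, the following hold.

- Every vertex of $A^\circ\cup B^\circ$ is an end of a rung.
- Every piece has neighbors in both $A^\circ$ and $B^\circ$. Any two of these on different rails are joined by a rung through the piece.
- Every edge off the rails with both ends on the rails is a rung.

Consider walks on $A^\circ\cup B^\circ$ that may cross a rung in either direction or step backward along a rail. Let $\mathrm{Reach}(x)$ be the set reachable from $x$. An edge $xy$ of $A$, with $x,y\in A^\circ$ and $x$ before $y$, is a *break* if $y\notin\mathrm{Reach}(x)$. The breaks divide $A^\circ$ into subpaths, which we call *blocks*.

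**Lemma 8.** *Every block $A[x,y]$ has a balanced formula of size at most 8.*

*Proof.* Assume that $x\ne y$, and take a walk from $x$ to $y$ with the fewest rungs, say $r_1,\dots,r_{n-1}$. No vertex before $x$ on $A$ can reach $y$, and no vertex after $y$ is reachable from $x$. So the walk begins and ends with a rung, and $n\ge3$ is odd.

Let $I_j$ be the rail interval traversed between $r_{j-1}$ and $r_j$, with $I_1=\{x\}$ and $I_n=\{y\}$. It lies on $A$ for odd $j$ and on $B$ for even $j$. Minimality has two consequences.

- $I_j$ lies strictly before $I_{j+2}$. Otherwise, backward steps could replace $r_j$ and $r_{j+1}$.
- If $k\ge j+2$, then $r_j$ and $r_k$ do not use the same piece. Otherwise, a rung would join an end of $r_j$ to the last vertex of $r_k$. At most two rungs could then replace $r_j,\dots,r_k$.

For $2\le j\le n-1$, we define a path $C_j$, called the *connector*. If $r_{j-1}$ and $r_j$ do not use the same piece, put $C_j=I_j$.

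If they do, take a path through that piece from the last vertex of $r_j$ to $r_{j-1}^\circ$, stopping at its first vertex $v$ there. This path replaces $r_j$. Let $C_j$ be the part of $r_{j-1}$ from $v$ to its last vertex, and shorten $r_{j-1}$ to end at $v$. Shrink $I_j$ to the rail end of $C_j$. Each piece carries at most two of the rungs, so these changes do not interfere with each other.

Put $r_0=A[s,x]$ and $r_n=A[y,t]$. For $1\le j\le n$, let $S_j$ be the rail segment between $I_{j-1}$ and $I_{j+1}$. Here $I_0=\{s\}$ and $I_{n+1}=\{t\}$, and $S_1,S_n$ lie on $B$.

After the connectors are contracted, these paths form a subdivision of the graph on $0,1,\dots,n+1$ with edges
$$r_j=\{j,j+1\}\quad(0\le j\le n),\qquad S_j=\{j-1,j+1\}\quad(1\le j\le n).$$
At vertex $j$, call $r_{j-1},S_{j-1}$ *incoming* and $r_j,S_{j+1}$ *outgoing*. For both kinds of connector, each end of $C_j$ carries one incoming and one outgoing edge.

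Every path from $0$ to $n+1$ lifts to a simple $s$–$t$ path in $F$. The lift uses $C_j$ exactly when its two edges at $j$ lie at opposite ends of $C_j$. We use the following eight paths.

- $A=(0,1,3,\dots,n,n+1)$, whose lift is the rail $A$.
- $B'=(0,1,2,4,\dots,n-1,n,n+1)$.
- $R_0,R_1,R_2$. The path $R_i$ arises from $R=(0,1,\dots,n+1)$ by exchanging $j$ and $j+1$ for every $j\equiv i\pmod 3$ with $1\le j\le n-1$.
- Three increasing paths $M_1,M_2,M_3$. To define them, double $r_0$ and $r_n$, so that each of $1,\dots,n$ has two edges from below and two edges upward. At each connector, pair each incoming edge with the outgoing edge at the opposite end. Pair arbitrarily at $1$, at $n$ and at one-vertex connectors. These pairings partition the edges into three paths.

We claim that the lifts satisfy
$$M_1+M_2+M_3+A+B'-R_0-R_1-R_2=2(r_0+r_n). \tag{3}$$

First ignore the connectors. With $d_j=S_j-r_{j-1}-r_j$, we have
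$$\sum_iM_i=3R+\sum_{j=1}^nd_j,\qquad A+B'=2R+\sum_{j=2}^{n-1}d_j,$$
$$\sum_iR_i=3R+\sum_{j=1}^{n-1}(d_j+d_{j+1}+2r_j).$$
So the left side of (3) equals $2R-2\sum_{j=1}^{n-1}r_j=2(r_0+r_n)$.

Now fix a connector $C_j$ with at least one edge. Exactly two of the $M_i$ use it. The path $R_{j\bmod 3}$ uses both outgoing edges at $j$, and $R_{(j-1)\bmod 3}$ uses both incoming edges. So these two also use $C_j$.

The only other paths that visit $j$ are the third $R_i$ and exactly one of $A,B'$. Both enter by $S_{j-1}$, or by $r_1$ if $j=2$. Both leave by $S_{j+1}$, or by $r_{n-1}$ if $j=n-1$. Their contributions cancel, which proves (3).

Since $A[x,y]=A-r_0-r_n$, we obtain
$$2A[x,y]=A+R_0+R_1+R_2-B'-M_1-M_2-M_3.\qquad\square$$

#### 4) Part (c)

An inner edge of $A$ that lies in a tight cut is a break. Indeed, the other edge of the cut lies on $B$, so no rung crosses the cut.

Now let $xy$ be a break that lies in no tight cut. The set $W=\mathrm{Reach}(x)$ consists of $A(s,x]$ and a nonempty initial part of $B^\circ$. The neighbors of a piece in $A^\circ\cup B^\circ$ lie either all inside $W$ or all outside it. Call the piece *early* or *late* accordingly.

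Suppose that no late piece is adjacent to $s$ and no early piece is adjacent to $t$. Then only two edges, one on each rail, leave the union of $\{s\}$, $W$ and the early pieces. This puts $xy$ in a tight cut, a contradiction. So at least one of the following two cases holds.

*Type $s$: a late piece $C$ is adjacent to $s$.* We show that $A[u,y]$ has a balanced formula of size 4 for every $u\in A(s,x]$.

Let $a$ be the first neighbor of $C$ on $A^\circ$, which lies at or after $y$. Choose rungs $q_u,q_y$ at $u,y$. The rung $q_u$ avoids $C$, and so does $q_y$ if $a\ne y$. Apply Lemma 6 with
$$X=A[s,u)\cup C\cup A(y,a],\qquad
Y=B(s,t]\cup q_u^\circ\cup\begin{cases}q_y^\circ&\text{if }a\ne y,\\ A(y,t]&\text{if }a=y.\end{cases}$$

*Type $t$: an early piece is adjacent to $t$.* By the symmetric construction, $A[x,v]$ has a balanced formula of size 4 for every $v\in A[y,t)$.

Finally, let $A[u,v]$ be a subpath as in (c). Let $x$ be the later end of its last break of type $s$, or $x=u$ if there is none. Let $y$ be the earlier end of the first break in $A[x,v]$, or $y=v$ if there is none. That break, if it exists, has type $t$.

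Then $A[x,y]$ is a block. So $A[u,x]$, $A[x,y]$ and $A[y,v]$ have balanced formulas of sizes at most 4, 8 and 4. Adding them proves (c). $\square$

### B. Proof for Algorithm 1

*Proof of Theorem 2.* Each network $H$ in the decomposition has a vector $\Gamma_H$ such that $P+\Gamma_H\in\mathcal K$ for every path $P$ between the terminals of $H$. Take $\Gamma_G=0$. For a frame edge $g$ of $H$, choose a frame path $P$ through $g$ and put $\Gamma_{H_g}=\Gamma_H+\phi(P-g)$.

In a balanced frame formula for $y$, replace each path $P_i$ by $\phi(P_i)+\Gamma_H$. The copies of $\Gamma_H$ cancel. This gives a formula for $\phi(y)$ in $G$ of the same size, and Algorithm 1 uses these formulas.

*Size.* We show that $\omega$ has size at most 32 in every call, and at most 28 if the frame of $H$ is parallel. The first call has size 2.

- A series frame passes on size at most 16.
- A parallel frame adds 4 terms. It passes size at most 32 to networks whose frames are not parallel.
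- A rigid frame has $h\ge1$. It divides at most $32+16h\le24(h+1)$ terms into $h+1$ parts and adds at most 4 to each. So it passes on size at most 28.

*Correctness.* In all three cases, every frame path $P$ satisfies
$$\sum_{g\in P}\omega_g=\phi(P)-\rho_H+\omega. \tag{4}$$
This is immediate for series and parallel frames. For rigid frames it holds because $P$ meets each $D_i$ once and $A=\sum_ia_i+\sum_iA_i$.

We now prove by induction that $\sum_{\ell\in P'}z_\ell=P'-\rho_H+\omega$ for every path $P'$ between the terminals of $H$. This is clear for a single link. Otherwise write $P'=\sum_{g\in P}P_g$, where $P$ is a frame path and $P_g$ is a path of $H_g$. By induction and (4),
$$\sum_{\ell\in P'}z_\ell=\sum_{g\in P}(P_g-\rho_{H_g}+\omega_g)=P'-\rho_H+\omega .$$
For $H=G$ and $\omega=\rho_G$, this is (1). There are $O(L)$ calls, and each takes polynomial time. $\square$

*Proof of Theorem 3.* Let $\ell$ be identifiable. If $\ell$ is an edge of a parallel frame, let $H$ be the network with that frame and choose $\rho_H=\ell$. Otherwise let $H=\ell$. If $H=G$, then $\ell\in\mathcal K$ and we are done. So assume that $H=H_g$ for an edge $g$ of a series or rigid frame.

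Suppose that this frame is series, or that $g$ lies in a tight cut. Then there are disjoint edge sets $D\ni g$ and $D'$ that every frame path meets exactly once each. For each $g'\in D$, give weight $1$ to the links of $H_{g'}$ at one of its terminals. Do the same with weight $-1$ for $D'$, and give all other links weight 0. Every path in $\mathcal K$ has weight 0, while $\ell$ has weight 1. This contradicts identifiability.

Hence Lemma 1(a) applies to $g$, and $\phi(g)=\ell$ has a formula of size 4.

For general monitors, use the extended graph of [3]: add new terminals $s,t$ adjacent to every monitor. A path $Q$ between monitors $a$ and $b$ satisfies
$$2Q=(sa+Q+bt)+(sb+Q+at)-(sa+at)-(sb+bt).$$
So an identifiable link remains identifiable in the extended graph. Take its formula there and delete the new links. Each term becomes either empty or a simple path between distinct monitors. $\square$

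### C. Proof for Algorithm 2

*Proof of Theorem 4.* A call to Sample$(\ell)$ uses at most $256\lceil\kappa\rceil$ benchmarks. Its mean is $(Z\theta)_\ell$, and its variance proxy is at most
$$\frac{32}{4}\cdot\frac{\kappa\sigma^2}{8\lceil\kappa\rceil}\le\sigma^2 .$$
By the sub-Gaussian tail bound and a union bound, $\|\hat\theta-Z\theta\|_\infty\le\gamma/3$ with probability at least $1-\delta$. Condition on an outcome of Step 2 with this property.

We have $Zc=0$ if and only if every path has weight zero under $c$. One direction follows from (1). The other holds because each $z_\ell$ is a combination of paths. Therefore $c=\theta-Z\theta$ is feasible in Step 3. For whichever $c$ is returned, $\theta'=Z\theta+c$ is equivalent to $\theta$, and all its entries are at least $\gamma/3$.

In Step 4, the answers for link $\ell$ are independent and identically distributed, with mean $\theta'_\ell$ and variance proxy $\sigma^2$. So $\mathcal A$ runs on a valid link-level instance $\theta'$. With probability at least $1-\delta$, it returns the common best path of $\theta'$ and $\theta$ within $N(\theta')\le\bar N(\theta)$ requests. Adding the $LN_0$ calls of Step 2 gives the bound. $\square$

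*Proof of Theorem 5.* We use two results on Bernoulli factories.

- [8]: Let $I\subset(0,1)$ be a closed interval, and let $f$ be real analytic near $I$ with $f(I)\subset(0,1)$. A bit of mean $f(x)$ can be generated from bits of unknown mean $x\in I$, with the expected number of bits bounded on $I$.
- [9]: If $D>1$ and $\eta>0$ are known and $Dx\le1-\eta$, then a bit of mean $Dx$ can be generated from $O(D/\eta)$ bits of mean $x$ in expectation.

Let $b_j(P)=\alpha p(P)^{2j}$ for $j=1,2$. Both means lie in $[\beta,1]$, where $\beta=\alpha_0p_0^4$. For the formula $2z_\ell=\sum_{i=1}^n\varepsilon_iP_i$, we have
$$\Pi:=e^{-2m(Z\theta)_\ell}=\prod_{i=1}^n\left(\frac{b_2(P_i)}{b_1(P_i)}\right)^{m\varepsilon_i/2}\ge p_0^{32m}.$$
So $(Z\theta)_\ell$ is a Lipschitz function of at most 64 of these means. By Hoeffding's inequality, $O(L\gamma^{-2}\log(2L/\delta))$ shots estimate every entry of $Z\theta$ to within $\gamma/3$ with probability at least $1-\delta$. On this event, Step 3 gives a physical instance $\theta'=Z\theta+c\sim\theta$, as above.

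Put $\lambda=\beta^{m/2}/2$. Multiplying a shot by a fair bit gives a mean $x\in[\beta/2,1/2]$. Apply [8] with $f(x)=\lambda(2x)^{\pm m/2}$ for each of the $2n$ factors of $\Pi$, and multiply the outputs. The result is a bit of mean $\lambda^{2n}\Pi$.

The required mean is $\tau=\alpha'e^{-2m\theta'_\ell}=D\lambda^{2n}\Pi$, where $D=\alpha'e^{-2mc_\ell}\lambda^{-2n}$ is known. Since $\tau\le\alpha'<1$, we have $D\le D_0:=\lambda^{-64}p_0^{-32m}$. Multiplying by an independent bit of mean $D/D_0$ gives mean $\tau/D_0$.

Finally, apply [9] with factor $D_0$ and $\eta=1-\alpha'$ to obtain mean $\tau$. By Wald's identity, the expected number of shots is bounded in terms of $\alpha_0,p_0,\alpha'$ and $m$. Each request uses fresh shots, so the answers are independent. $\square$
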